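# A One-Step Proof of the Learning Bound for Relocatable Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The RAM-Rmax algorithm of Leffler, Littman, & Edmunds (2007) acts near optimally on all but a number of timesteps that does not depend on the number of states. This paper gives a short, complete proof of their bound. The setting is a finite discounted environment with known types, next-state function and bounded rewards, where outcomes are observable and unexplored actions are valued optimistically. The proof follows one bounded quantity, the amount by which the agent overestimates its own performance, and looks only one step ahead. It uses no auxiliary decision processes, truncated horizons or escape probabilities, and it lets the agent keep updating its model forever.

## Introduction

Polynomial bounds on exploration in general environments go back to $E^3$ (Kearns & Singh 2002) and Rmax (Brafman & Tennenholtz 2002). Kakade (2003) expressed such bounds as a count of the timesteps on which the learner is not near optimal. Leffler, Littman, & Edmunds (2007) showed how to make this count independent of the size of the state space when states of the same type share their dynamics. For the proof of their Theorem 1, they refer to the methods of Strehl, Li, & Littman (2006).

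Those methods, in their later refinements (Strehl, Li, & Littman 2009; Li 2009), are the simplest route to the theorem that we know of. They construct an auxiliary environment that is correct wherever the agent has enough data. They compare it with the learned model, and then with the real environment over a truncated horizon. Poor behavior is shown to imply a substantial probability of escaping the known region, and a further concentration argument counts the escapes. The general result of Strehl, Li, & Littman (2006, Proposition 1) also needs a bound on the number of changes to the agent's values. RAM-Rmax as published revises its estimates after every step, so it has no such bound. The usual remedy is to change the algorithm so that it discards late samples. Sharper bounds are known for other algorithms, through more involved analyses (Szita & Szepesvári 2010; Lattimore & Hutter 2012; Zhang, Zhou, & Ji 2021).

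The proof given here rests on one observation. Suppose the agent expects noticeably more than it will in fact earn, and it takes an action that it models well. The error must then lie in the future. Because the future is discounted, the error must be *larger*, on average, one step later. But the error is bounded, so it can keep growing only if it is occasionally reset by an action that is not yet known, and there is a fixed supply of such steps.

Several ingredients are borrowed. The one-step recursion for the gap between an optimistic value and the learner's true value is used in discounted regret analysis (He, Zhou, & Gu 2021; see also Liu & Su 2020). Clipping away small errors appears in Simchowitz & Jamieson (2019) and in Zhang, Zhou, & Ji (2021), who clip Bellman errors and sum them over a truncated horizon. Turning a drift into an exponential tail bound is classical (Hajek 1982). Our contribution is to clip the gap itself and use it as a bounded potential, which removes all reasoning about multistep trajectories.

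## Background

We consider a finite Markov decision process (MDP) with $n$ states $S$, $m$ actions $A$, discount factor $0\le\gamma<1$, and rewards $r(s,a)$ normalized to $[0,1]$. Write $H=1/(1-\gamma)$, so that all values lie in $[0,H]$. The optimal value functions are $Q^*$ and $V^*$. A terminal state is modeled as absorbing with zero reward, so every run may be taken to last forever.

### Relocatable Action Models

A relocatable action model, or RAM (Sherstov & Stone 2005), has a set $C$ of $k$ types and a set $O$ of $l$ outcomes. State $s$ has type $\kappa(s)$. Taking action $a$ in $s$ produces an outcome $o$ with probability $t(\kappa(s),a,o)$, and the agent moves to $\eta(s,o)$. Thus

$$Q^*(s,a)=r(s,a)+\gamma\sum_o t(\kappa(s),a,o)\,V^*(\eta(s,o)).$$

As in Leffler, Littman, & Edmunds (2007), the agent is given $\kappa$, $\eta$ and $r$, can tell which outcome occurred, and must learn $t$.

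### Two Probability Facts

For distributions $p,q$ on $O$, let $d(p,q)=\max_{F\subseteq O}\,(p(F)-q(F))$. Taking complements shows that $d$ is symmetric. For every $f:O\to[0,H]$,

$$\sum_o \big(p(o)-q(o)\big)f(o)\le H\,d(p,q). \tag{1}$$

To see this, drop the terms with $p(o)\le q(o)$ and replace $f$ by $H$ in the rest.

We also use Hoeffding's inequality (Hoeffding 1963): in $z$ independent, identically distributed trials, the frequency of an event exceeds its probability by more than $\alpha>0$ with probability at most $e^{-2z\alpha^2}$.

## Algorithm

RAM-Rmax takes an integer threshold $M$ and an optimistic value $\mathrm{rmax}$, where $\max_{s,a}Q^*(s,a)\le \mathrm{rmax}\le H$. The choice $\mathrm{rmax}=H$ always works.[^1]

[^1]: Since $\mathrm{rmax}$ is stored as an action value, it has to bound total discounted reward, as in Strehl, Li, & Littman (2006). A bound on one-step reward is not enough. Take one state, two actions paying $1/2$ and $1$, $\gamma=0.9$ and $\mathrm{rmax}=1$. If ties favor the first action, its value becomes $5$ and the second is never tried.

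At timestep $i=0,1,2,\ldots$, a type–action pair $(c,a)$ is *known* if it has been tried at least $M$ times before step $i$. For such a pair, $\hat t_i(c,a,\cdot)$ is the empirical distribution of all its outcomes so far. Define an operator on tables $Q:S\times A\to\mathbb R$ by

$$(B_iQ)(s,a)=\begin{cases} r(s,a)+\gamma\displaystyle\sum_o \hat t_i(\kappa(s),a,o)\max_{a'}Q(\eta(s,o),a') & \text{if }(\kappa(s),a)\text{ is known},\\[2mm] \mathrm{rmax} & \text{otherwise.}\end{cases}$$

This operator is a $\gamma$-contraction in the maximum norm, and it maps tables with entries in $[0,H]$ to such tables. Its unique fixed point $Q_i$ therefore has entries in $[0,H]$. Let $V_i(s)=\max_aQ_i(s,a)$. In state $s_i$, the agent computes $Q_i$ and takes an action $a_i$ with $Q_i(s_i,a_i)=V_i(s_i)$. Ties are broken by any rule determined by the history.

Let $\mathbb E_i$ denote expectation given the history up to arrival in $s_i$. The value of the agent's nonstationary policy from its current state, including all of its future learning, is

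$$W_i=\mathbb E_i\sum_{j\ge0}\gamma^j\,r(s_{i+j},a_{i+j})=r(s_i,a_i)+\gamma\,\mathbb E_iW_{i+1}. \tag{2}$$

Timestep $i$ is a *mistake* if this policy is not $4\epsilon$-optimal from $s_i$, that is, if $W_i<V^*(s_i)-4\epsilon$. There are no mistakes when $\epsilon>H/4$.

**Theorem 1** *In the setting above, let $0<\epsilon\le H/4$ and $0<\delta<1$. Put $\alpha=\epsilon(1-\gamma)^2$, and run RAM-Rmax with*

$$M\ \ge\ \frac1{2\alpha^2}\ln\frac{km\,2^l}{\alpha^2\delta}.$$

*With probability at least $1-2\delta$, the total number of mistakes is at most*

$$\frac2\alpha\left(kmM+\ln\frac2\delta\right).$$

Up to logarithmic factors, the smallest permitted $M$ is $l/(\epsilon^2(1-\gamma)^4)$, and the number of mistakes is then $O\big(kml/(\epsilon^3(1-\gamma)^6)\big)$. This is Theorem 1 of Leffler, Littman, & Edmunds (2007), with explicit constants.

## Analysis

The assumption on $\epsilon$ gives $\alpha\le1/(4H)\le1/4$. The logarithm in the condition on $M$ is then at least $\ln32>2$, so $M\ge1/\alpha^2\ge H/\alpha$.

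**Model Accuracy.** Call the model *accurate* at step $i$ if $d\big(\hat t_i(c,a,\cdot),\,t(c,a,\cdot)\big)\le\alpha$ for every known pair. The first lemma is the usual union bound over sets of outcomes (Weissman *et al.* 2003).

**Lemma 1** *With probability at least $1-\delta$, the model is accurate at every step.*

*Proof.* Generate the run by drawing, for each pair $(c,a)$, an infinite list of independent outcomes from $t(c,a,\cdot)$, and revealing the next entry whenever that pair is tried. Every estimate for a known pair is the empirical distribution of the first $z\ge M$ entries of its list. Apply Hoeffding's inequality to each pair, each $F\subseteq O$ and each $z\ge M$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the total failure probability is at most

$$km\,2^l\sum_{z\ge M}e^{-2z\alpha^2}\le \frac{km\,2^l}{\alpha^2}\,e^{-2M\alpha^2}\le\delta.\qquad\square$$

**Optimism and Slow Change.** Let $u_i=1$ if the pair $(\kappa(s_i),a_i)$ is unknown at step $i$, and $u_i=0$ otherwise. Each pair is tried at most $M$ times while unknown, so on every run

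$$\sum_i u_i\le kmM. \tag{3}$$

Both parts of the next lemma come from the standard contraction argument of dynamic programming.

**Lemma 2** *(a) If the model is accurate at step $i$, then $V^*\le V_i+\epsilon$. (b) If $u_i=0$, then $V_i\le V_{i+1}+\alpha H$.*

*Proof.* For any table $Q$, step $j$ and constant $\beta$,

$$Q\le B_jQ+\beta\quad\text{implies}\quad Q\le Q_j+\beta H,\qquad\text{provided }\beta\ge0. \tag{4}$$

Indeed, let $D\ge0$ be the least constant with $Q\le Q_j+D$. Then $Q\le B_jQ+\beta\le Q_j+\gamma D+\beta$. So $D\le\gamma D+\beta$, which means $D\le\beta H$.

(a) We have $Q^*\le B_iQ^*+\alpha H$. This holds on known pairs by (1), and on unknown pairs because $Q^*\le\mathrm{rmax}$. Apply (4), noting that $\alpha H^2=\epsilon$.

(b) The set of known pairs does not change at step $i$. One empirical distribution, based on $z\ge M$ samples, gains one more sample and so moves a distance of at most $1/(z+1)\le\alpha/H$. By (1), $Q_i=B_iQ_i\le B_{i+1}Q_i+\alpha$. Apply (4). $\square$

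**Growth of the Gap.** Let $b_i=1$ if step $i$ is a mistake, and $b_i=0$ otherwise. The potential is the agent's overestimate of its own value, clipped and rescaled:

$$X_i=\frac{\max\{0,\ V_i(s_i)-W_i-2\epsilon\}}{H}\ \in[0,1].$$

The history up to arrival in $s_i$ determines $X_i$, $b_i$, $u_i$, and whether the model is accurate at step $i$. The following lemma assumes nothing about the accuracy of later models.

**Lemma 3** *If the model is accurate at step $i$ and $u_i=0$, then $\mathbb E_iX_{i+1}\ge X_i+\alpha b_i$.*

*Proof.* Using in turn the greedy choice of $a_i$, inequality (1), and Lemma 2(b),

$$\begin{aligned}V_i(s_i)&=r(s_i,a_i)+\gamma\sum_o\hat t_i(\kappa(s_i),a_i,o)\,V_i(\eta(s_i,o))\\ &\le r(s_i,a_i)+\gamma\,\mathbb E_iV_i(s_{i+1})+\alpha H\\ &\le r(s_i,a_i)+\gamma\,\mathbb E_iV_{i+1}(s_{i+1})+2\alpha H.\end{aligned}$$

Subtract (2) and use $2\alpha H=2\epsilon-2\gamma\epsilon$ to get

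$$V_i(s_i)-W_i-2\epsilon\ \le\ \gamma\,\mathbb E_i\big[V_{i+1}(s_{i+1})-W_{i+1}-2\epsilon\big]\ \le\ \gamma H\,\mathbb E_iX_{i+1}.$$

The right side is nonnegative, so $X_i\le\gamma\,\mathbb E_iX_{i+1}$. Hence

$$\mathbb E_iX_{i+1}-X_i\ \ge\ (1-\gamma)\,\mathbb E_iX_{i+1}\ \ge\ X_i/H\ \ge\ 0.$$

If $b_i=1$, Lemma 2(a) gives $V_i(s_i)-W_i>3\epsilon$, so $X_i/H>\epsilon/H^2=\alpha$. $\square$

**Counting Mistakes.** While the model is accurate, each mistake at a known pair raises the potential by at least $\alpha$ on average. Each of the at most $kmM$ steps at unknown pairs lowers it by at most $1$. We should therefore expect about $kmM/\alpha$ mistakes, and exponentiating gives this bound with high probability.

*Proof of Theorem 1.* Whenever the model is accurate at step $i$,

$$\mathbb E_i[2-X_{i+1}]\ \le\ (2-X_i)\,e^{\,u_i-\alpha b_i/2}. \tag{5}$$

If $u_i=0$, Lemma 3 bounds the left side by $2-X_i-\alpha b_i\le(2-X_i)(1-\alpha b_i/2)$, and (5) follows from $1-x\le e^{-x}$. If $u_i=1$, the left side is at most $2$ and the right side is at least $e^{7/8}>2$.

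Let $I_i$ be the indicator that the model is accurate at all steps $j<i$, and set

$$Z_i=I_i\,(2-X_i)\exp\sum_{j<i}\Big(\frac{\alpha b_j}2-u_j\Big).$$

Both $I_{i+1}$ and the exponential factor of $Z_{i+1}$ are determined at step $i$. If $I_{i+1}=0$ then $Z_{i+1}=0$, and otherwise (5) applies. In either case $\mathbb E_iZ_{i+1}\le Z_i$. Thus $\mathbb EZ_i\le\mathbb EZ_0\le2$ for all $i$.

Let $I$ be the indicator that the model is accurate at every step, and let $N=\sum_jb_j$. By (3), $Z_i\ge I\exp\big(\frac\alpha2\sum_{j<i}b_j-kmM\big)$. Monotone convergence now gives

$$\mathbb E\big[I\,e^{\alpha N/2-kmM}\big]\le2.$$

By Markov's inequality, the probability that $I=1$ and $\alpha N/2-kmM>\ln(2/\delta)$ is at most $\delta$. By Lemma 1, the probability that $I=0$ is at most $\delta$. Outside these two events, $N$ satisfies the stated bound. $\square$

## Conclusion

We proved the RAM-Rmax bound with the original threshold, accuracy, confidence and mistake count, up to the logarithmic factors that the original statement ignores. Two parts of the standard analysis remain: concentration of the outcome estimates, and a perturbation bound, here reduced to (4). The auxiliary MDP, the horizon truncation, the comparison of trajectories up to an escape, and the counting of escapes are all replaced by Lemma 3 and one application of Markov's inequality.

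The proof also covers the variant that keeps only the first $M$ outcomes of each pair, since then $V_{i+1}=V_i$ in Lemma 2(b). Taking $C=O=S$, $\kappa(s)=s$ and $\eta(s,o)=o$ recovers the bound $O\big(n^2m/(\epsilon^3(1-\gamma)^6)\big)$, up to logarithmic factors, for Rmax with known rewards (Kakade 2003).
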